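# Sharp Fixed-Budget Error Exponents for Bayesian Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute how fast the frequentist error probability of Top-Two Thompson Sampling (`TTTS`) and Top-Two Transportation Cost (`T3C`) vanishes on Gaussian bandits with distinct means. We do so separately for each arm that can be wrongly recommended. For three arms we obtain the exact exponents, for every instance and every tuning. For any number of arms we give an explicit formula with relative error at most $90(\Delta_{\min}/\gamma)^2$, where $\Delta_{\min}$ and $\gamma$ are the smallest spreads of two and of three means. The formula is asymptotically exact on uniformly random instances with many arms. It shows that these rules never have a better exponent than uniform sampling with three or four arms, and that their exponent never exceeds two thirds of the optimal posterior exponent. With three arms, their typical error can be to recommend the worst arm, however bad it is.

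## 1 Introduction

In best-arm identification (BAI), a learner samples $K$ unknown distributions, called arms, in order to find the one with the largest mean. A *sampling rule* chooses the arm to pull in each round, and a *recommendation rule* proposes an arm $J_n$ in round $n$. In the fixed-confidence setting, the learner stops once a prescribed risk is met. In the fixed-budget setting, $n$ is imposed and the criterion is the probability that $J_n$ is wrong.

`TTTS` (Russo, 2016) and `T3C` (Shang et al., 2020) depend on neither a risk nor a budget, so they can be run in both settings. Shang et al. (2020) prove that both are $\beta$-optimal at fixed confidence for Gaussian bandits. They also prove that, under `TTTS`, the posterior probability of a wrong answer almost surely decays at the best possible rate $\Gamma_\beta^\star$. They leave the fixed-budget setting open. Their results describe typical runs, whereas the error probability is determined by exponentially rare ones.

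What is known about the error probability is mostly negative. Kasy and Sautmann (2021) claimed that a close relative of `TTTS` has the error exponent of its limiting allocation. Ariu et al. (2021) showed that this must fail on some instance, and in fact no strategy matches the best static allocation on all instances (Degenne, 2023; Goldberger, 2026). The closest work to ours is that of Li and Wan (2026), who study procedures converging to the optimal allocation. For Gaussian arms with known variances, they show that tied sub-optimal arms force a zero exponent, and that with distinct means *some* such procedure has a positive exponent.

These results do not give the exponent of `TTTS` or `T3C` on an instance with distinct means. Exact exponents are available for static allocations (Glynn and Juneja, 2004) and for elimination on a fixed schedule (Khair and Komiyama, 2026), while Wang et al. (2023) give one-sided bounds for adaptive rules. In this paper we prove matching bounds for `TTTS` and `T3C` as they are defined, with no forced exploration.

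**Contributions.** (1) We determine the exact exponent of $\mathbb P[J_n=f]$ for each sub-optimal arm $f$ when $K=3$. (2) For every $K$ we determine it up to a correction that does not depend on $K$, and that is negligible unless three arms are nearly as close as the closest two. We do not obtain an exact value for $K\ge4$. (3) We show that tuning $\beta$ online, within bounds away from $0$ and $1$, does not remove the failures behind these exponents. (4) We compare the exponent with that of uniform sampling and with the posterior exponent, on every instance.

Two of our tools are borrowed. Starving an arm through unlucky early rewards is used by Wu and Zhou (2018) and Komiyama (2022) to prove polynomial lower bounds. Examining the last round in which an arm is played goes back at least to Locatelli et al. (2016), and is applied to top-two rules by Jourdan and Degenne (2023).

**Outline.** Section 2 recalls the strategies and Section 3 defines the exponents. Section 4 states the main theorem and reduces it to two results proved in the appendices. Sections 5 and 6 give consequences and examples.

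## 2 Bayesian BAI Strategies

There are $K\ge3$ arms, and arm $i$ yields independent $\mathcal N(\mu_i,1)$ rewards. Any other common known variance reduces to this case by scaling. For the analysis we label the arms so that $\mu_1>\dots>\mu_K$, and we put
$$\Delta_k=\mu_k-\mu_{k+1},\qquad \Delta_{\min}=\min_k\Delta_k,\qquad \gamma=\min_k(\mu_k-\mu_{k+2}).$$

### 2.1 Sampling rules

The first $K$ rounds pull each arm once. Let $T_{t,i}$ and $\mu_{t,i}$ be the number of pulls and the empirical mean of arm $i$ before round $t$. With a flat prior, the posterior is $\Pi_t=\bigotimes_i\mathcal N(\mu_{t,i},1/T_{t,i})$. Let $a_{t,i}$ be the posterior probability that arm $i$ is the best. Write $x\parallel y=xy/(x+y)$, with $0\parallel0=0$, and
$$H_t(i,j)=T_{t,i}\parallel T_{t,j},\qquad Z_t(i,j)=\sqrt{H_t(i,j)}\,(\mu_{t,i}-\mu_{t,j}).$$
Then $\Pi_t[\theta_j\ge\theta_i]=\bar\Phi(Z_t(i,j))$, where $\bar\Phi$ is the standard Gaussian tail.

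Each round $t>K$ has two *candidates*. The *leader* is arm $i$ with probability $a_{t,i}$. Given the leader $i$, the *challenger* $j\ne i$ is chosen as follows.

- `TTTS` draws $j$ with probability $a_{t,j}/(1-a_{t,i})$.
- `T3C` takes a minimizer of the transportation cost $(Z_t(i,j))_+^2/2$.

A coin with bias $\beta\in(0,1)$ is then tossed. The leader is pulled on heads and the challenger on tails.

### 2.2 Recommendation rules

Our results hold both for the Bayesian recommendation $J_n=\arg\max_i a_{n,i}$ and for the empirical one $J_n=\arg\max_i\mu_{n,i}$.

**Useful notation.** Since $x\parallel y=\min_q\{q^2x+(1-q)^2y\}$, the operation $\parallel$ is nondecreasing and superadditive, and
$$(x\parallel y)(u-v)^2\le xu^2+yv^2. \tag{1}$$
A round $t$ with leader $i$ and challenger $j$ is *$\eta$-regular* if
$$Z_t(i,l)\ge-\eta\quad\text{and}\quad Z_t(i,j)\le Z_t(i,l)+\eta\qquad\text{for all }l\ne i .$$

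Given a budget $n$, "regular" refers to the rounds $K<t<n$ and to $\eta=n^{1/4}$. Let $u_{ij}$ be the number of pulls of $i$ in regular rounds whose candidates are $\{i,j\}$. The *effective number of comparisons* of $i$ and $j$ is $h_{ij}=u_{ij}\parallel u_{ji}$.

Let $e_i(s)$ be the average of the first $s$ rewards of arm $i$, minus $\mu_i$. The *energy* of the run is $Q=\sum_iQ_i$, where
$$Q_i=\max_{1\le s\le s'\le T_{n,i}}\left\{s'e_i(s')^2+\frac{(e_i(s)-e_i(s'))^2}{1/s-1/s'}\right\} \tag{2}$$
and the fraction is zero if $s=s'$.

## 3 Two Related Exponents

**The posterior exponent.** Under `TTTS`, $-\frac1n\log(1-a_{n,1})$ converges almost surely (Shang et al., 2020, Theorem 4) to
$$\Gamma_\beta^\star=\max_{\omega:\,\omega_1=\beta}\ \min_{j\ne1}\frac{(\mu_1-\mu_j)^2}{2(1/\beta+1/\omega_j)},$$
where $\omega$ ranges over probability vectors.

**The error exponent.** For $f\ge2$ we study
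$$E_f=\liminf_{n\to\infty}-\frac1n\log\mathbb P[J_n=f],\qquad E=\min_{f\ge2}E_f .$$
Thus $E$ is the largest constant such that $\mathbb P[J_n\ne1]\le e^{-nE+o(n)}$. We express these exponents through the following complexities.

**Definition 1.** A *matching* is a nonempty set $P\subset\{1,\dots,K-1\}$ such that the pairs $\{k,k+1\}$, $k\in P$, are disjoint. It *covers* the arms in these pairs. For an arm $b$ not covered by $P$, let $\lambda(P,b)$ be the unique $\lambda>\max_{k\in P}\Delta_k^{-2}$ such that
$$\sum_{k\in P}\frac1{\lambda\Delta_k^2-1}=\big|\{1,\dots,\max P-1\}\cup\{b\}\big| . \tag{3}$$
For $f\ge2$, let $\Lambda_f$ be the largest of $\Delta_{f-1}^{-2}$ and the numbers $\lambda(P,b)$ with $f\in\{b,\min P\}$. Put $\Lambda=\max_f\Lambda_f$.

Matchings with a single pair show that $\Lambda_f\ge\Delta_k^{-2}$ for all $k$. The right side of (3) is at least $|P|$. Hence
$$\Delta_{\min}^{-2}\le\Lambda_f\le2\Delta_{\min}^{-2}\quad\text{for every }f\ge2 . \tag{4}$$
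In particular, $\Lambda_f$ does not become small when arm $f$ is very bad.

The coin enters through the function
$$\varphi_\beta(x)=\min_{p\in[0,1]}\{\mathrm{kl}(p,\beta)+x\,p(1-p)\},$$
where $\mathrm{kl}$ is the Bernoulli divergence. This function is concave. Its minimizers lie in $(0,1)$, so it is strictly increasing. Taking $p=\beta$, and using Pinsker's inequality in the other direction, gives
$$\beta(1-\beta)x-x^2/8\le\varphi_\beta(x)\le\beta(1-\beta)x,\qquad \varphi_{1/2}(x)=x/4\ \text{ for }0\le x\le2. \tag{5}$$

## 4 Fixed-Budget Analysis

**Theorem 1.** *Under `TTTS` or `T3C`, for every $\beta\in(0,1)$ and every $f\ge2$,*
$$\varphi_\beta\Big(\frac1{2(\Lambda_f+90/\gamma^2)}\Big)\le E_f\le\varphi_\beta\Big(\frac1{2\Lambda_f}\Big).$$
*If $K=3$, the lower limits defining $E_2$ and $E_3$ are limits, and they equal the upper bound:*
$$E_2=\varphi_\beta\Big(\min\Big\{\frac{\Delta_1^2}2,\frac{\Delta_2^2}4\Big\}\Big),\quad E_3=\varphi_\beta\Big(\min\Big\{\frac{\Delta_1^2}4,\frac{\Delta_2^2}2\Big\}\Big),\quad E=\varphi_\beta\Big(\frac{\Delta_{\min}^2}4\Big).$$

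By concavity and (4), the two bounds differ by a factor of at most $1+90\Delta_{\min}^2/\gamma^2$. For the usual choice $\beta=1/2$ and $\Delta_{\min}\le2$, they read
$$\frac1{8(\Lambda_f+90/\gamma^2)}\le E_f\le\frac1{8\Lambda_f},$$
and three arms give $E=\Delta_{\min}^2/16$.

The proof has three parts. The **first step** reduces the lower bound on $E_f$ to an inequality about individual runs.

**Lemma 1.** *Let $L>0$. Suppose that $\sum_{i<j}h_{ij}\le LQ+o(n)$ whenever $J_n=f$ and $Q\le2n$, with a deterministic remainder. Then $E_f\ge\varphi_\beta(1/(2L))$.*

The **second step** establishes this inequality. It is proved in Appendices A and B.

**Theorem 2.** *The hypothesis of Lemma 1 holds with $L=\Lambda_f+90/\gamma^2$. If $K=3$, it holds with $L=\Lambda_f$.*

The **last step** constructs failing runs that match it. It is proved in Appendix C.

**Theorem 3.** *We have $E_f\le\varphi_\beta(1/(2\Lambda_f))$. If $K=3$, the same bound holds for the upper limit. If the bias of the coin is instead any function of the past with values in $[\beta_0,1-\beta_0]$, for some $\beta_0>0$, then $E_f\le1/(8\Lambda_f)$.*

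Theorem 1 follows from these three statements.

### 4.1 Core ingredients

The next lemma is the only property of the candidates that we use. Our results therefore also hold for the rule `EB-TC` of Jourdan et al. (2022), all of whose rounds are $0$-regular.

**Lemma 2.** *Given the past, a round fails to be $\eta$-regular with probability at most $2Ke^{-\eta^2/8}$.*

*Proof.* Let $\zeta_i=\min_{l\ne i}Z_t(i,l)$. We have $a_{t,i}\le\bar\Phi(-\zeta_i)$. So the leader $i$ satisfies $\zeta_i\ge-\eta/2$, except with probability $Ke^{-\eta^2/8}$. For such a leader, the round is regular as soon as $Z_t(i,j)\le(\zeta_i)_++\eta/2$. This always holds under `T3C`. Under `TTTS`, an arm $j$ violating it is drawn with probability
$$\frac{a_{t,j}}{1-a_{t,i}}\le\frac{\bar\Phi(Z_t(i,j))}{\bar\Phi((\zeta_i)_+)}\le e^{-\eta^2/8},$$
because $\bar\Phi(x+y)\le\bar\Phi(x)e^{-y^2/2}$ for $x,y\ge0$. ∎

**Lemma 3.** *For $1\le s\le s'\le T_{n,i}$,*
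$$s\,(e_i(s)-e_i(s'))^2+s'e_i(s')^2\le Q_i, \tag{6}$$
$$\sqrt s\,|2e_i(s')-e_i(s)|\le\sqrt{Q_i}. \tag{7}$$

*Proof.* Inequality (6) is immediate from (2). If $A$ and $B$ are the two terms in (2), the left side of (7) is at most $\sqrt{s/s'}\sqrt A+\sqrt{1-s/s'}\sqrt B\le\sqrt{A+B}$. ∎

### 4.2 Proof of Lemma 1

Let $n_{ij}$ be the number of regular rounds with leader $i$ and challenger $j$, and let $p_{ij}$ be the fraction of heads among them. Put $V=\sum_{i\ne j}n_{ij}\,\mathrm{kl}(p_{ij},\beta)$. Superadditivity gives $\sum_{i<j}h_{ij}\ge\sum_{i\ne j}n_{ij}p_{ij}(1-p_{ij})$. With $x=1/(2L)$ we obtain
$$V+x\sum_{i<j}h_{ij}\ge\varphi_\beta(x)\sum_{i\ne j}n_{ij}.$$

By Lemma 2, for large $n$, the probability of at least $n^{3/4}$ irregular rounds is at most $(2Kne^{-\sqrt n/8})^{n^{3/4}}$. This is super-exponentially small. Outside that event, $J_n=f$ implies
$$Q/2+V\ge n\varphi_\beta(x)-o(n). \tag{8}$$
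Indeed, this follows from the hypothesis if $Q\le2n$, and from $\varphi_\beta\le\log2$ otherwise.

We may generate the run from independent sequences: one of rewards for each arm, one of coins for the regular rounds of each ordered pair, and one of coins for the other rounds. For fixed $s\le s'$, the expression in (2) is a chi-square variable with at most two degrees of freedom. Its maximum $\bar Q_i$ over $s\le s'\le n$ therefore satisfies $\mathbb E[e^{(1-1/n)\bar Q_i/2}]\le n^3$.

If $\hat p_s$ is the fraction of heads among $s$ coins, then $\mathbb E[e^{s\,\mathrm{kl}(\hat p_s,\beta)}]\le s+1$. So $\max_{s\le n}s\,\mathrm{kl}(\hat p_s,\beta)$ has exponential moment at most $(n+1)^2$.

All these maxima are independent, and they dominate the terms of $Q$ and $V$. By Markov's inequality, (8) has probability at most $e^{-n\varphi_\beta(x)+o(n)}$. ∎

### 4.3 Sketch of the proofs of Theorems 2 and 3

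An arm whose first reward is about $-z$ is ignored until all the other statistics $Z_t$ of the leader reach the level $z$. This costs energy $z^2$. Meanwhile, a pair $\{k,k+1\}$ can be kept below that level for $(z+y_k)^2/\Delta_k^2$ comparisons, at the price of energy $y_k^2$.

Several pairs can be played in this way one after the other, from the worst to the best, and they share the cost of the ignored arms. With $r$ ignored arms, the largest ratio of comparisons to energy is
$$\max_{z,y}\ \frac{\sum_{k\in P}(z+y_k)^2/\Delta_k^2}{rz^2+\sum_{k\in P}y_k^2},$$
which is the root of (3) when its right side is $r$.

At the end of this cascade, arm $\min P$ is recommended. Alternatively, we can wait until the last ignored arm $b$ is pulled again. It has a single observation, so it can be turned into the apparent winner at negligible cost, whatever its mean. Appendix C constructs these runs, and Appendices A and B show that no run is substantially cheaper.

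## 5 Consequences

**Corollary 1.** *If $K=3$ and $\Delta_1<\Delta_2$, then $\mathbb P[J_n=3\mid J_n\ne1]\to1$.*

*Proof.* Both limits in Theorem 1 exist, and $E_3=\varphi_\beta(\Delta_1^2/4)<E_2$. ∎

Round-robin uniform sampling has error exponent $\Delta_1^2/(4K)$ (Glynn and Juneja, 2004).

**Corollary 2.** *For every instance and every tuning allowed in Theorem 3, $E$ is strictly smaller than the exponent of uniform sampling if $K=3$, and is not larger if $K=4$. For each $K\ge5$ and $\beta=1/2$, it is larger on some instances.*

*Proof.* We have $\Lambda\ge\lambda(\{1\},3)=2/\Delta_1^2$, so $E\le\Delta_1^2/16$. Now let $\Delta_1\to0$ with the other gaps fixed. By (3), $\Lambda\Delta_1^2\to2$. Theorem 1 then gives $E\sim\Delta_1^2/16$ for $\beta=1/2$. ∎

**Corollary 3.** *For every instance and every tuning allowed in Theorem 3, $E\le\frac23\Gamma_{1/2}^\star$.*

*Proof.* Let $x=4\Lambda/3$. We have $\Lambda\Delta_1^2\ge2$, $\Lambda\Delta_2^2\ge2$, and $\Lambda\Delta_k^2\ge1$ for all $k$. Hence
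$$\sum_{j\ge2}\frac1{x(\mu_1-\mu_j)^2-1}\le\frac35+\frac3{29}+\frac34\sum_{d\ge1}\frac1{(2\sqrt2+d)^2-1}<0.94 .$$
So there is an allocation with $\omega_1=1/2$ and $2\omega_j\ge1/(x(\mu_1-\mu_j)^2-1)$ for all $j\ge2$. It shows that $\Gamma^\star_{1/2}\ge1/(4x)=3/(16\Lambda)$, whereas $E\le1/(8\Lambda)$. ∎

**Corollary 4.** *Let the means be independent and uniform on $[0,1]$. As $K\to\infty$, $E_f/\Delta_{\min}^2\to\beta(1-\beta)/2$ in probability, uniformly in $f$. Moreover, $K^4E$ converges in law to $\beta(1-\beta)\xi^2/2$, where $\xi$ is standard exponential.*

*Proof.* Write $\Delta_k=\xi_k/(\xi_0+\dots+\xi_K)$ with independent standard exponentials $\xi_k$. Then $K^2\Delta_{\min}$ converges in law to $\xi$. For fixed $c$, the probability that some $\xi_k+\xi_{k+1}$ is at most $c/K$ is at most $c^2/K$. Thus $\gamma/\Delta_{\min}\to\infty$ in probability.

Let $B_m=\sum_{k\le m}\Delta_{\min}^2/\Delta_k^2$. For fixed $m$, $B_m\to0$ in probability. Also $B_{K-1}$ is tight: when $\min_{1\le k<K}\xi_k\le c/K$, it is at most $\sum_{1\le k<K}\min\{1,c^2/(K\xi_k)^2\}$, whose mean is at most $2c$.

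At $\lambda=(1+\varepsilon)/\Delta_{\min}^2$, the left side of (3) is at most $B_m/\varepsilon$, where $m=\max P$. With probability tending to one, this is at most $\max\{1,m-1\}$ for all $m$. Hence $\Lambda\Delta_{\min}^2\to1$, and we conclude by (4), (5) and Theorem 1. ∎

## 6 Numerical Illustrations

The table evaluates the formulas for $\beta=1/2$; it is not a simulation. The first two rows are the benchmark instances of Shang et al. (2020).

| Means | $\Gamma^\star_{1/2}$ | Uniform sampling | $E$ for `TTTS` and `T3C` |
|---|---|---|---|
| $0.9,\ 0.5,\ 0.45,\ 0.44999,\ 0.4$ | $9.9\cdot10^{-3}$ | $8.0\cdot10^{-3}$ | $8.333\cdot10^{-12}$ |
| $1,\ 0.8,\ 0.75,\ 0.7$ | $3.5\cdot10^{-3}$ | $2.5\cdot10^{-3}$ | between $1.2\cdot10^{-5}$ and $1.6\cdot10^{-4}$ |
| $1,\ 0.9,\ -5$ | $1.25\cdot10^{-3}$ | $8.3\cdot10^{-4}$ | $6.25\cdot10^{-4}$ |

In the last row, asymptotically almost all errors select the arm with mean $-5$.

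Matchings with several pairs are needed in Definition 1. Take $K=5$, $\Delta_2^2=2u$ and $\Delta_4^2=4u/3$, and let $u\to0$ with the other gaps fixed. Either close pair alone gives $\lambda=1/u$. Together they give $\Lambda=(10+\sqrt{10})/(12u)\approx1.097/u$, and $E\sim1/(8\Lambda)$.

## 7 Conclusion

We have determined the fixed-budget error exponents of `TTTS` and `T3C` exactly for three arms, and up to an additive $90/\gamma^2$ in the complexity for any number of arms. They are governed by the time that the rules can spend on close pairs while other arms are ignored.

For $K\ge4$, the exact value and the existence of the limit remain open. Our results are also asymptotic and specific to Gaussian rewards. Bounded rewards change the cost of having an arm ignored, so we expect the right side of (3) to change for Bernoulli bandits.

## A Proof of Theorem 2 for Any Number of Arms

Fix a run with $J_n=f$ and $Q\le2n$. The argument is deterministic. We write $x\lesssim y$ for $x\le y+o(n)$, uniformly over such runs, and we put $N_i=T_{n,i}$.

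When $h_{ij}>0$, let $t_{ij}$ be the last regular round with candidates $\{i,j\}$. The initial pulls compensate for the pull made in that round, so $H_{t_{ij}}(i,j)\ge h_{ij}$.

**Step 1: we may assume that $\mu_{n,f}\ge\mu_{n,l}$ for all $l$.** For the Bayesian recommendation, $1/K\le a_{n,f}\le\bar\Phi(Z_n(l,f))$. So for either recommendation, and large $n$, we have $Z_n(l,f)\le\eta$ for all $l\ne f$.

Add $\eta/\sqrt{N_f}$ to every reward of $f$, and subtract $\eta/\sqrt{N_l}$ from every reward of each $l\ne f$. Keep the candidates, the pulls and the $h_{ij}$ unchanged. Arm $f$ now has the largest empirical mean. Each $Z_t$ moves by at most $2\eta$ and each $\sqrt{Q_i}$ by at most $\eta$. Hence $Q$ moves by $o(n)$, and the regular rounds remain $5\eta$-regular. We work with the modified rewards here and in Appendix B.

**Step 2: a crude bound for every pair.** Put $w(1)=f$, and $w(i)=i-1$ for $i\ge2$. For all $K<t\le n$,
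$$Z_t(i,w(i))\le\sqrt{Q_i+Q_{w(i)}} .$$
For $i\ge2$ this follows from (1), (6) and $\mu_i<\mu_{i-1}$. For $i=1$ it follows from (1), (6) and
$$\mu_{t,1}-\mu_{t,f}\le(\mu_{t,1}-\mu_{n,1})-(\mu_{t,f}-\mu_{n,f}).$$

Let $i<j$ and $t=t_{ij}$. If $j$ leads in round $t$, then $Z_t(i,j)\le5\eta$. If $i$ leads, then $Z_t(i,j)\le Z_t(i,w(i))+5\eta$. By (1), we also have $\sqrt{h_{ij}}(\mu_i-\mu_j)\le Z_t(i,j)+\sqrt{Q_i+Q_j}$. Therefore
$$h_{ij}(\mu_i-\mu_j)^2\lesssim4Q_i+2Q_j+2Q_{w(i)}. \tag{9}$$

**Step 3: the pairs that contribute to the correction.** Call $\{k,k+1\}$ *close* if $\Delta_k<\gamma/2$, and call every other pair of arms *far*. Close pairs are disjoint by the definition of $\gamma$.

We have $|\mu_i-\mu_j|\ge\lfloor|i-j|/2\rfloor\gamma$. So the sum of $(\mu_i-\mu_j)^{-2}$ over the far pairs with a given upper arm, or with a given lower arm, is at most $(4+\pi^2/3)/\gamma^2<7.3/\gamma^2$. Each arm equals $w(i)$ for at most two values of $i$. Summing (9) gives
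$$\sum_{\text{far}}h_{ij}\lesssim73\,Q/\gamma^2 .$$

For a close pair write $h_k=h_{k,k+1}$ and $t_k=t_{k,k+1}$. Let $P$ be the set of indices $k$ of close pairs with
$$h_k>16(Q_k+Q_{k+1})/\gamma^2 .$$
The other close pairs contribute at most $16Q/\gamma^2$. It remains to prove that
$$\sum_{k\in P}h_k\lesssim\Lambda_fQ . \tag{10}$$

**Step 4: splitting the energy.** By (6) and the definition of $P$,
$$|e_l(s)|<\gamma/4\qquad\text{for }k\in P,\ l\in\{k,k+1\},\ h_k\le s\le N_l. \tag{11}$$
For each arm $l$ and each $k\in P$, define
$$z_l=\max_{s\le N_l}\sqrt s\,\big(-e_l(s)-\gamma/4\big)_+,\qquad y_k=\Big(\sum_{l\in\{k,k+1\}}T_{t_k,l}\,e_l(T_{t_k,l})^2\Big)^{1/2} .$$
We claim that
$$\sum_lz_l^2+\sum_{k\in P}y_k^2\le Q. \tag{12}$$
If $l$ is not covered by $P$, then $z_l^2\le Q_l$. Now let $l\in\{k,k+1\}$ with $k\in P$, and put $s'=T_{t_k,l}\ge h_k$. We need $z_l^2+s'e_l(s')^2\le Q_l$, which is clear if $z_l=0$. Otherwise, (11) shows that the maximum defining $z_l$ is attained at some $s<h_k$, and that $z_l\le\sqrt s\,(e_l(s')-e_l(s))$. Then (6) applies. This proves (12). The proof is unchanged if some $y_k$ is evaluated in round $n$ instead of round $t_k$.

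Let $k\in P$ and $l<k$. Then $\mu_l-\mu_k\ge\gamma-\Delta_k>\gamma/2$. By (11),
$$\mu_{t_k,k}-\mu_{t_k,l}\le-e_l(T_{t_k,l})-\gamma/4,$$
so $Z_{t_k}(k,l)\le z_l$. Using regularity as in Step 2, we obtain
$$\sqrt{h_k}\,\Delta_k\le y_k+z_l+5\eta\qquad(k\in P,\ l<k). \tag{13}$$

**Step 5: sharing the ignored arms.** Let $P'\subset P$ be nonempty, let $b$ be an arm not covered by $P'$, and suppose that $f\in\{b,\min P'\}$. Suppose also that (13) holds for $l=b$ and all $k\in P'$. We show that
$$\sum_{k\in P'}h_k\lesssim\Lambda_f\Big(\sum_{k\in P'}y_k^2+\sum_lz_l^2\Big). \tag{14}$$

Put $U_k=\{1,\dots,k-1\}\cup\{b\}$, $\zeta_k=\min_{l\in U_k}z_l$ and $c_k=1/(\Lambda_f\Delta_k^2-1)$. Definition 1, applied to the initial segments of $P'$, gives $0<c_k<\infty$ and
$$\sum_{k\in P',\,k\le m}c_k\le|U_m|\qquad(m\in P').$$
By (13) and the Cauchy–Schwarz inequality,
$$h_k\lesssim(y_k+\zeta_k)^2/\Delta_k^2\le\Lambda_f(y_k^2+c_k\zeta_k^2).$$

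Given $v>0$, let $m$ be the largest $k\in P'$ with $\zeta_k^2>v$, if there is one. Then
$$\sum_{k\in P'}c_k\mathbf 1\{\zeta_k^2>v\}\le|U_m|\le\sum_l\mathbf 1\{z_l^2>v\}.$$
Integrating over $v$ gives $\sum_{k\in P'}c_k\zeta_k^2\le\sum_lz_l^2$, which proves (14).

**Step 6: the position of the recommended arm.** If some $k\in P$ satisfies $k+1<f$, then Step 1 and (11) give
$$e_f(N_f)\ge\mu_{n,k}-\mu_f\ge3\gamma/4. \tag{15}$$
By (11), arm $f$ is then not covered by $P$. So when $P$ is nonempty, there are only three cases.

*Case 1: $f$ is not covered by $P$.* Replace $z_f$ by $\sqrt{Q_f}\ge z_f$. This preserves (12) and (13). For $k\in P$ with $k<f$, (11) and (15) give
$$\mu_{t_k,k}\le\mu_{n,k}+\gamma/2\le\mu_{n,f}+e_f(N_f).$$
With $s=T_{t_k,f}$, inequality (7) yields $Z_{t_k}(k,f)\le\sqrt s\,|2e_f(N_f)-e_f(s)|\le z_f$. Thus (13) holds for $l=f$ and every $k\in P$. Apply (14) with $P'=P$ and $b=f$.

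*Case 2: $f=\min P$.* Since $f\ge2$, we can apply (14) with $P'=P$ and $b=1$.

*Case 3: $f=\min P+1$.* Evaluate $y_{f-1}$ in round $n$. Since $\mu_{n,f}\ge\mu_{n,f-1}$, inequality (1) gives $h_{f-1}\le y_{f-1}^2/\Delta_{f-1}^2\le\Lambda_fy_{f-1}^2$. Apply (14) with $b=f$ and $P'=P\setminus\{f-1\}$, if this set is nonempty.

In each case, (12) then gives (10). ∎

## B Proof of Theorem 2 for Three Arms

We keep Step 1 of Appendix A. Let $o$ be the arm other than $1$ and $f$.

**Step 1: merging arms $1$ and $f$.** Put
$$c=\frac{N_1\mu_1+N_f\mu_f}{N_1+N_f},\qquad F=N_1(\mu_1-c)=N_f(c-\mu_f),$$
$$D=F(\mu_1-\mu_f)=H_n(1,f)(\mu_1-\mu_f)^2 .$$
Let $\mu_1'=\mu'_f=c$ and $\mu'_o=\mu_o$. Let $Q'=\sum_i\max_{s\le N_i}s\,(\mu_i+e_i(s)-\mu_i')^2$.

The fraction in (2) does not depend on the reference mean. Taking $s'=N_i$ and using the Cauchy–Schwarz inequality as in Lemma 3, we get
$$s\,(\mu_i+e_i(s)-\mu'_i)^2\le N_i(\mu_{n,i}-\mu'_i)^2+Q_i-N_i(\mu_{n,i}-\mu_i)^2 .$$
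Moreover,
$$\sum_iN_i\big[(\mu_{n,i}-\mu_i)^2-(\mu_{n,i}-\mu_i')^2\big]=D+2F(\mu_{n,f}-\mu_{n,1})\ge D .$$
Therefore
$$Q\ge D+Q'. \tag{16}$$

**Step 2: the comparisons involving $o$.** We show that, if $c\ge\mu_o$,
$$(c-\mu_o)^2(h_{1o}+h_{fo})\lesssim2Q'. \tag{17}$$
Consider a regular round $t$ with candidates $\{i,o\}$, and let $l$ be the remaining arm. We drop the index $t$ from $T$, $H$ and $Z$. The vector $x$ with coordinates $\sqrt{T_j}(\mu_{t,j}-\mu'_j)$ has squared norm at most $Q'$.

If $o$ leads, regularity and (1) give
$$\sqrt{H(j,o)}\,(c-\mu_o)\le\sqrt{Q'}+5\eta\qquad\text{for both }j\in\{1,f\}. \tag{18}$$

If $i$ leads, write $Z(i,l)=\langle v,x\rangle$ and $Z(i,o)=\sqrt{H(i,o)}(c-\mu_o)+\langle v',x\rangle$. Here $v$ and $v'$ are unit vectors with inner product $\rho=\sqrt{H(i,l)H(i,o)}/T_i\in[0,1)$. Regularity gives
$$\sqrt{H(i,o)}\,(c-\mu_o)\le\sqrt{2(1-\rho)Q'}+5\eta. \tag{19}$$

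Taking $t=t_{io}$ shows that $(c-\mu_o)^2h_{io}\lesssim2Q'$ for each $i\in\{1,f\}$. This proves (17) unless both $h_{1o}$ and $h_{fo}$ exceed $n^{3/4}$.

In the remaining case, take $t=\max\{t_{1o},t_{fo}\}$ and put $G=T_o\parallel(T_1+T_f)$. Superadditivity gives $G\ge h_{1o}+h_{fo}$. If $o$ leads, then $\max_jH(j,o)\ge G/2$, and (18) gives (17).

If $i$ leads, a direct computation gives $H(i,o)=(1-\rho^2)G$. In particular $1-\rho^2\ge n^{-1/4}$. Dividing (19) by $\sqrt{1-\rho^2}$ yields $\sqrt G\,(c-\mu_o)\le\sqrt{2Q'}+5n^{3/8}$, and (17) follows.

**Step 3: the case $f=2$.** Here $\Lambda_2^{-1}=\min\{\Delta_1^2,\Delta_2^2/2\}$ and $c\ge\mu_2$. By (16) and (17),
$$\Delta_1^2h_{12}+\tfrac12\Delta_2^2(h_{13}+h_{23})\lesssim Q,$$
as required.

**Step 4: the case $f=3$.** Here $\Lambda_3^{-1}=\min\{\Delta_1^2/2,\Delta_2^2\}$. Suppose first that $y=c-\mu_2$ is nonnegative. Then $F=N_1(\Delta_1-y)=N_3(\Delta_2+y)$. Since $N_1\ge h_{12}$ and $N_3\ge h_{13}+h_{23}$,
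$$D=F\Delta_1+F\Delta_2\ge\Delta_1(\Delta_1-y)h_{12}+\Delta_2^2(h_{13}+h_{23}).$$
By (17), $y^2h_{12}/2\lesssim Q'$. As $\Delta_1(\Delta_1-y)+y^2/2\ge\Delta_1^2/2$, inequality (16) gives
$$\tfrac12\Delta_1^2h_{12}+\Delta_2^2(h_{13}+h_{23})\lesssim Q .$$

Suppose now that $c<\mu_2$. Then $\bar c=\sum_iN_i\mu_i/\sum_iN_i$ is also below $\mu_2$. Expanding the squares around $\bar c$,
$$Q\ge\sum_iN_i(\mu_{n,i}-\mu_i)^2\ge\sum_iN_i(\mu_i-\bar c)^2+2\sum_{i=1,2}N_i(\mu_i-\bar c)(\mu_{n,3}-\mu_{n,i}).$$
The last sum is nonnegative. By (1) and $N_i\ge\sum_ju_{ij}$, we get $Q\ge\sum_{i<j}h_{ij}(\mu_i-\mu_j)^2$, which suffices. ∎

## C Proof of Theorem 3

Fix a matching $P$ and an uncovered arm $b$, and let $\lambda=\lambda(P,b)$. We first prove that $E_f\le\varphi_\beta(1/(2\lambda))$ for every sub-optimal $f\in\{b,\min P\}$.

### C.1 A change of measure

Put $m=\max P$. For $k\in P$, put
$$U_k=\{1,\dots,k-1\}\cup\{b\},\qquad d_k=\frac1{\lambda\Delta_k},\qquad g_k=\Delta_k-d_k>0.$$
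With $r=|U_m|$, equation (3) can be written as
$$r=\sum_{k\in P}\frac{1/\lambda-d_k^2}{g_k^2}. \tag{20}$$

Fix $p\in(0,1)$, $\varepsilon>0$ and an integer $M\ge2$. We let $z\to\infty$, and in this appendix $\eta=z^{1/4}$. Implicit constants may depend on everything except $z$.

List the arms of $U_m$ starting with $b$ and continuing by increasing index, except that $k+1$ precedes $k$ when $k\in P$. Give the $j$-th arm of the list the *depth* $(1+(K+1-j)\varepsilon)z$. Write $z_i$ for the depth of arm $i$, with $z_i=0$ outside $U_m$. Each $U_k$ is an initial segment of the list, and so is $U_k\cup\{k+1\}$ when $k\in P$ and $k<m$.

Let $t_k$ be the first round in which an arm of $U_k$ is a candidate. Let $t_0\ge t_k$ be the first round in which $b$ is a candidate. The law $\tilde{\mathbb P}$ differs from $\mathbb P$ in four ways.

1. The coins have bias $p$.
2. For $k\in P$ and before round $t_k$, the mean of arm $k$ is lowered by $(1-p)d_k$, and that of arm $k+1$ is raised by $pd_k$.
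3. The mean of the first reward of each arm $i$ is further lowered by $z_i$.
4. The means of rewards number $2,\dots,M+1$ of arm $b$ are raised by $2z_b/M$.

Let $\nu_{t,i}$ be the average of the means of the rewards of arm $i$ collected before round $t$, ignoring changes 3 and 4. These numbers are bounded and decreasing in $i$, with gaps bounded away from zero. For $t\le t_k$ we have $\nu_{t,k}-\nu_{t,k+1}=g_k$.

Let $\mathcal G$ be the event that the following hold up to round $z^3$.

- Every round is $\eta$-regular.
- For every $s$, the first $s$ centered rewards of each arm, and the first $s$ centered coins, have sums of absolute value at most $\eta\sqrt s$.
- For $x\in\{z^{5/4},z^{9/4}\}$, at most $xz^{1/4}$ rounds have a candidate with at most $x$ pulls.

Then $\tilde{\mathbb P}[\mathcal G]\to1$. For the first two conditions, use Lemma 2, sub-Gaussian tails and a union bound. For the third, note that the less-pulled candidate is pulled with probability at least $q=\min\{p,1-p\}$. So the expected number of such rounds is at most $Kx/q$, and Markov's inequality applies.

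On $\mathcal G$, for $K<t\le\min\{t_0,z^3\}$,
$$\Big|Z_t(i,j)-\sqrt{H_t(i,j)}\Big(\nu_{t,i}-\nu_{t,j}-\frac{z_i}{T_{t,i}}+\frac{z_j}{T_{t,j}}\Big)\Big|\le2\eta . \tag{21}$$

### C.2 The run on $\mathcal G$

**Step 1: $t_0\le2z^{5/2}$.** Consider a round $t<t_0$ with $t\le z^3$, leader $i$ and challenger $j$. Since $T_{t,b}=1$,
$$-\eta\le Z_t(i,j)\le Z_t(i,b)+\eta=O(z).$$
By (21), $H_t(i,j)=O(z^2)$, so one candidate has $O(z^2)$ pulls. There are at most $z^{5/2}$ such rounds.

**Step 2: when an ignored arm returns.** Let $U$ be a nonempty initial segment of the list. Let $t$ be the first round in which an arm of $U$ is a candidate. All arms of $U$ still have one pull.

Arm $m$ has depth zero, so (21) gives $Z_t(u,m)<-\eta$ for every $u\in U$. Thus the leader $\ell$ is outside $U$, and the challenger is some $u\in U$.

All empirical means are at most $O(\eta)$. Regularity gives $\mu_{t,\ell}\ge\mu_{t,m}-\sqrt2\eta\ge-O(\eta)$. With $\kappa=\sqrt{T_{t,\ell}/(T_{t,\ell}+1)}\ge1/\sqrt2$, we therefore have $Z_t(\ell,u)=\kappa z_u+O(\eta)$. By regularity again,
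$$Z_t(\ell,j)\ge\kappa z_u-O(\eta)\qquad\text{for all }j\ne\ell. \tag{22}$$
In particular $J_t=\ell$, for either recommendation rule.

Let $j\notin U\cup\{\ell\}$. Such an arm exists, since $m$ and $m+1$ are outside $U$. We have $\sqrt{H_t(\ell,j)}/T_{t,j}\le\kappa/\sqrt{T_{t,j}}$, so (21) and (22) give
$$\sqrt{H_t(\ell,j)}\,(\nu_{t,\ell}-\nu_{t,j})\ge\kappa\big(z_u-z_j/\sqrt{T_{t,j}}\big)-O(\eta)\ge\varepsilon z/2 .$$
Hence $\ell$ is the best arm outside $U$, and both $\ell$ and $j$ have $\Omega(z^2)$ pulls. Substituting these counts in the first inequality improves it to
$$\sqrt{H_t(\ell,j)}\,(\nu_{t,\ell}-\nu_{t,j})\ge z_u-O(\eta)\ge z. \tag{23}$$

For $U=U_k$ this gives
$$J_{t_k}=k,\qquad H_{t_k}(k,k+1)\ge z^2/g_k^2. \tag{24}$$
For $U=U_k\cup\{k+1\}$ with $k<m$, it shows that $z_k/T_{t,k}=o(1)$ whenever $k+1$ is a candidate. The same is true for $k=m$, since $z_m=0$.

**Step 3: who leads.** Consider a round $t<t_k$ in which both candidates have more than $z^{5/4}$ pulls. By (21) and regularity, its leader $i$ and challenger $j$ satisfy $i<j$, and $Z_t(i,l)=\Omega(z^{5/8})$ for all $l\ne i$.

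Then $j\ne k$, because no arm of $U_k$ is a candidate yet. Also $i\ne k+1$, because (21) and Step 2 would give $Z_t(k+1,k)\le2\eta$. So before $t_k$, and apart from $O(z^{3/2})$ rounds, arm $k$ is pulled only on heads and arm $k+1$ only on tails.

**Step 4: making $b$ the winner.** Let $\mathcal A$ be the event that the coin selects $b$ in each of the rounds $t_0,\dots,t_0+M-1$ in which $b$ is a candidate. Then $\tilde{\mathbb P}[\mathcal G\cap\mathcal A]\ge q^M-o(1)$.

We claim that on $\mathcal G\cap\mathcal A$, arm $b$ is pulled in all these rounds. Apply Step 2 with $U=\{b\}$, and let $\ell$ be the leader of round $t_0$. As long as only $b$ is pulled, (22) remains true for $j\notin\{\ell,b\}$. So only $\ell$ or $b$ can lead. Once $2\le T_{t,b}\le M$, we have $Z_t(\ell,b)\le\kappa z_b/\sqrt2+O(\eta)$. So if $\ell$ leads, the challenger is $b$. The claim follows by induction.

In round $t_0+M$, the empirical mean of $b$ is $z_b/(M+1)+O(\eta)$, while all the others are at most $O(\eta)$. Thus $J_{t_0+M}=b$ for either recommendation rule.

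### C.3 The cost of the run

Put $n^*=t_{\min P}$ if $f=\min P$, and $n^*=t_0+M$ if $f=b$. On $\mathcal G\cap\mathcal A$ we have $J_{n^*}=f$ and $z^2/\Delta_m^2\le n^*\le z^3$. Let
$$x_k=(1-p)^2T_{t_k,k}+p^2T_{t_k,k+1}.$$
By (24), $x_k\ge H_{t_k}(k,k+1)\ge z^2/g_k^2$. By Step 3 and the condition on the coins, $\sum_kx_k\le p(1-p)n^*+o(n^*)$. Together with (20), this gives
$$rz^2+\sum_{k\in P}x_kd_k^2\le\frac1\lambda\sum_{k\in P}x_k\le\frac{p(1-p)}\lambda n^*+o(n^*). \tag{25}$$

Let $\mathcal L_n$ be the log-likelihood ratio of $\tilde{\mathbb P}$ to $\mathbb P$ for the rounds before $n$. A reward whose mean is shifted by $s$ contributes $s^2/2$, plus $s$ times its centered value. On $\mathcal G$, the centered terms of the rewards and the coins add up to $O(z\eta+\eta\sqrt{n^*})=o(n^*)$. Hence
$$\mathcal L_{n^*}\le n^*\,\mathrm{kl}(p,\beta)+\frac12\sum_iz_i^2+\frac12\sum_{k\in P}x_kd_k^2+\frac{2z_b^2}M+o(n^*).$$

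Fix $C>\mathrm{kl}(p,\beta)+p(1-p)/(2\lambda)$. We have $z_i\le(1+K\varepsilon)z$ and $z^2\le\Delta_m^2n^*$. So if $\varepsilon$ is small enough and $M$ is large enough, (25) gives $\mathcal L_{n^*}\le Cn^*$ for all large $z$.

The time $n^*$ takes at most $z^3$ values. For some deterministic $n\ge z^2/\Delta_m^2$, we therefore have
$$\mathbb P[J_n=f]\ge e^{-Cn}\,\tilde{\mathbb P}[J_n=f,\ \mathcal L_n\le Cn]\ge\frac{q^M}{2z^3}e^{-Cn}.$$
Letting $z\to\infty$ gives $E_f\le C$. Optimizing over $C$ and $p$ gives $E_f\le\varphi_\beta(1/(2\lambda))$.

**The term $\Delta_{f-1}^{-2}$.** Take $P=\{k\}$ with $k=f-1$, any uncovered arm $b$, and $d_k=(1+\varepsilon)\Delta_k$. In change 2, raise arm $f$ by $(1-p)d_k$ and lower arm $f-1$ by $pd_k$. For small $\varepsilon$, both means stay in $(\mu_f,\mu_{f-1})$, and arm $f$ is ahead by $g_k=\varepsilon\Delta_k$.

Up to round $t_k$, Steps 1–3 apply with the names of these two arms exchanged, so $J_{t_k}=f$. The left side of (25) is now at most $x_k(rg_k^2+d_k^2)$. Since $rg_k^2+d_k^2\to\Delta_k^2$ as $\varepsilon\to0$, we get $E_f\le\varphi_\beta(\Delta_{f-1}^2/2)$. This proves the first assertion of Theorem 3.

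**Online tuning.** Take $p=1/2$ in change 2, leave the coins unchanged, and drop the condition on the coins from $\mathcal G$. The argument holds with $q=\beta_0$. Now $\sum_kx_k\le n^*/4$ whatever the coins do, and the term $\mathrm{kl}(p,\beta)$ is absent. Hence $E_f\le1/(8\Lambda_f)$.

### C.4 Every budget, for three arms

When $K=3$, we have $P=\{k\}$ and $U_k=\{b\}$. Before $t_0$, the candidates are the two arms of the pair. By Step 3, $H_t(k,k+1)=p(1-p)t+o(z^2)$ for $t\le t_0$.

Regularity of round $t_0-1$ gives $Z_{t_0-1}(k,k+1)\le z_b+O(\eta)$. Together with (21) and (23), this shows that on $\mathcal G$,
$$t_0=(1+o(1))\,\bar t,\qquad \bar t=\frac{z_b^2}{p(1-p)g_k^2}.$$

Now let a large budget $n$ be given. If $f$ is the arm of the pair that is ahead under $\tilde{\mathbb P}$, choose $z$ so that $\bar t=(1+\varepsilon)n$. Then $n<t_0$, and (21) gives $Z_n(f,j)=\Omega(z)$ for both $j\ne f$. So $J_n=f$.

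If $f=b$, choose $z$ so that $\bar t=(1-\varepsilon)n$, and give mean $\mu_1+1$ to all rewards of $b$ after the $(M+1)$-th. In round $n$, each of the other arms $j$ has $\Omega(n)$ pulls and an empirical mean of at most $\mu_1+o(1)$. On $\mathcal G\cap\mathcal A$, for some constant $c>0$,
$$Z_n(b,j)\ge c\big(\sqrt{T_{n,b}}+z/\sqrt{T_{n,b}}\big)-\eta\ge2c\sqrt z-\eta\to\infty .$$
So $J_n=b$.

In both cases, the computation of Section C.3 gives $\mathcal L_n\le(C+C'\varepsilon)n$, where $C'$ depends only on $\mu$, $p$, $\beta$ and $C$. Thus $\mathbb P[J_n=f]\ge\frac12q^Me^{-(C+C'\varepsilon)n}$ for all large $n$. Letting $\varepsilon\to0$ and optimizing over $C$ and $p$ gives the bound on the upper limit. ∎
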